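\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathpartir,xspace}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\hookrightarrow}
\newcommand{\sth}{\mathbb{S}}
\newcommand{\tth}{\mathbb{T}}
\newcommand{\Type}{\mathtt{TYPE}}
\newcommand{\Kind}{\mathtt{KIND}}
\newcommand{\Set}{\mathit{Set}}
\newcommand{\El}{\mathit{El}}
\newcommand{\Prf}{\mathit{Prf}}
\newcommand{\tsp}[1]{#1^{*,+}}
\newcommand{\dk}{\textsc{Dedukti}\xspace}
\newcommand{\lpcm}{$\lambda\Pi$-calculus modulo theory\xspace}

\title{A Simpler Proof of the Interpretation Theorem\\ for the $\lambda\Pi$-Calculus Modulo Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

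\begin{document}
\maketitle

\begin{abstract}
Traversi\'e's interpretation theorem transfers proofs between two theories of the $\lambda\Pi$-calculus modulo theory. It applies to confluent and type-preserving theories built on a common encoding of propositions and proofs, once the constants and rewrite rules of the source have been interpreted in the target. We give a simpler proof, with the same hypotheses and the same conclusion. We extend the translation to all untyped terms, and we let it produce ill-formed types as long as they are convertible to well-formed ones. The induction then needs no metavariables and no case distinction between types and kinds. The parameters of the encoding, originally checked by machine, are verified by a short uniform computation.
\end{abstract}

\section{Introduction}

The \lpcm~\cite{CD07} adds user-defined rewriting to the logical framework LF~\cite{HHP93}. The logics of many proof systems can be written as theories of this framework~\cite{BDGHT23}, so that moving a library of proofs from one system to another becomes a problem of translation between theories. Often the target theory has more objects than the source theory, as when natural numbers are represented by integers. A type $A$ is then represented by a larger type $A^*$ together with a predicate $A^+$, and a term $t$ by a term $t^*$ together with a witness $t^+$ that $t^*$ satisfies the predicate.

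Traversi\'e~\cite{Tra24} defined such a translation and proved that it preserves typing. The main complication is that the framework cannot abstract over a type or a type family. When $A$ is a kind, the predicate $A^+$ is therefore not a typable term, and it is replaced in~\cite{Tra24} by an expression $A^+\{X\}$ with a metavariable. The translation of a product then depends on its sort. Five statements are proved by simultaneous induction, and the cases of constants, products, abstractions and applications are each divided into a case for types and a case for kinds.

Related translations also adapt their setting to kinds. Bernardy, Jansson and Paterson~\cite{BJP12} give a uniform parametricity translation for pure type systems, but its target is in general a larger system. Rabe and Sojakova~\cite{RS13} developed logical relations for LF. Traversi\'e and Rabe~\cite{TR25} extended theory morphisms and logical relations to confluent and terminating rewriting, with separate grammars for objects, types and kinds. Their formalism is a simpler alternative to that of~\cite{Tra24}, but it uses different translations: the relation is built over a previously defined morphism, whereas $t^*$ and $t^+$ are mutually recursive.

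\paragraph{Contribution.} We prove the interpretation theorem of~\cite{Tra24}, for the same translation and the same class of theories. The idea is that \emph{$A^+$ does not have to be typable}. When $A$ is a kind, $A^+$ is only needed to the right of the colon, where a type matters only up to conversion, and conversion is untyped. We therefore write down the forbidden abstractions and work with typing up to conversion. This has three effects.
\begin{itemize}
\item The translation has no side conditions and no metavariables.
\item The induction has a single invariant for typing judgments, and each typing rule is treated once. In the cases of abstraction, application and conversion, we never check that a translated type is well-formed.
\item The statements specific to kinds leave the induction. They follow afterwards from the statement on contexts, because a kind is a product of $\Type$ over a context.
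\end{itemize}
The price is one short lemma (Lemma~\ref{lem_upto}), which does not mention the translation. We also treat the four binders of the prelude encoding together, which replaces the \dk verification used in~\cite{Tra24}. The only results we assume are the basic properties of the framework listed in Lemma~\ref{lem_std}.

The ingredients have precedents. Our clauses for $\Type$ and for products follow the unary clauses of~\cite{BJP12}, although we do not enlarge the system in order to type them. Conversion and abstraction rules with relaxed premises were studied for pure type systems by Bunder and Dekkers~\cite{BD01}. The indexed notation for the binders comes from the encoding of pure type systems by Cousineau and Dowek~\cite{CD07}.

\paragraph{Outline of the paper.} Section~\ref{sec_theories} recalls the framework and introduces typing up to conversion. Section~\ref{sec_interp} defines the translation, checks the parameters of the prelude, and proves the interpretation theorem together with its consequence for consistency.

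\section{Theories and Typing up to Conversion}
\label{sec_theories}

In this section, we fix the type system and the theories under consideration, and we derive the relaxed typing rules used in the rest of the paper.

\subsection{The Framework}

Terms are taken up to renaming of bound variables, and are generated by
\[
t,u,A,B \Coloneqq c \mid x \mid \Type \mid \Kind \mid \Pi(x:A).~B \mid \lambda(x:A).~t \mid t~u.
\]
The letter $s$ ranges over the sorts $\Type$ and $\Kind$. If $\Delta$ is a list of declarations $x:A$, we write $\Pi\Delta.~B$ and $\lambda\Delta.~t$ for the iterated product and abstraction.

A signature consists of constants $c:A$, with $A$ closed, and of rewrite rules $\ell\lra r$, with $\ell$ headed by a constant. We only consider terms and rules built from the constants of the signature. Reduction is the closure of $\beta$ and of the rules under substitution and term formation. Conversion, written $\equiv$, is the equivalence relation that it generates. Both are defined on all terms, typable or not. The typing rules are those of Figure~\ref{fig_rules}.\footnote{The second premise of \textsc{Conv} is printed without $\Gamma$ in~\cite{Tra24}. We use the standard rule~\cite{BDGHT23}, as does the proof in~\cite{Tra24}, which applies \textsc{Conv} to open types.}

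\begin{figure}[ht]
\begin{mathpar}
\inferrule*[right=Empty]{ }{\vdash\langle\rangle}

\inferrule*[right=Decl]{\vdash\Gamma \\ \Gamma\vdash A:\Type \\ x\notin\Gamma}{\vdash\Gamma,x:A}

\inferrule*[right=Sort]{\vdash\Gamma}{\Gamma\vdash\Type:\Kind}

\inferrule*[right=Const]{\vdash\Gamma \\ \vdash A:s \\ c:A\in\Sigma}{\Gamma\vdash c:A}

\inferrule*[right=Var]{\vdash\Gamma \\ x:A\in\Gamma}{\Gamma\vdash x:A}

\inferrule*[right=Prod]{\Gamma\vdash A:\Type \\ \Gamma,x:A\vdash B:s}{\Gamma\vdash\Pi(x:A).~B:s}

\inferrule*[right=Abs]{\Gamma\vdash A:\Type \\ \Gamma,x:A\vdash B:s \\ \Gamma,x:A\vdash t:B}{\Gamma\vdash\lambda(x:A).~t:\Pi(x:A).~B}

\inferrule*[right=App]{\Gamma\vdash t:\Pi(x:A).~B \\ \Gamma\vdash u:A}{\Gamma\vdash t~u:B[x\leftarrow u]}

\inferrule*[right=Conv]{\Gamma\vdash t:A \\ \Gamma\vdash B:s \\ A\equiv B}{\Gamma\vdash t:B}
\end{mathpar}
\caption{Typing over a signature $\Sigma$.}
\label{fig_rules}
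\end{figure}

\begin{definition}[Theory]
A theory is a signature whose reduction is confluent and whose rules $\ell\lra r$ preserve typing: $\Gamma\vdash\ell\theta:A$ implies $\Gamma\vdash r\theta:A$ for every substitution $\theta$.
\end{definition}

The following properties are standard; see~\cite{Sai15} and~\cite[Section~2]{BDGHT23}.

\begin{lemma}
\label{lem_std}
Every theory satisfies the following properties.
\begin{itemize}
\item \emph{Weakening.} If $\Gamma\vdash t:A$, then $\Gamma'\vdash t:A$ for every well-formed $\Gamma'$ containing the declarations of $\Gamma$.
\item \emph{Inversion.} If $\Gamma\vdash t:A$, then $\vdash\Gamma$. If $\Pi(x:A).~B$ is typable in $\Gamma$, then $\Gamma\vdash A:\Type$ and $\Gamma,x:A\vdash B:s$ for some $s$.
\item \emph{Validity.} If $\Gamma\vdash t:A$ and $A\neq\Kind$, then $\Gamma\vdash A:s$ for some $s$.
\item \emph{Subject reduction.} If $\Gamma\vdash t:A$ and $t$ reduces to $u$, then $\Gamma\vdash u:A$.
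\end{itemize}
\end{lemma}

No rule introduces a type for $\Kind$. By confluence and subject reduction, no typable term is even convertible to $\Kind$. We also have the usual description of kinds:
\begin{equation}
\label{eq_kinds}
\Gamma\vdash K:\Kind \quad\text{if and only if}\quad K=\Pi\Delta.~\Type \text{ for some $\Delta$ such that } \vdash\Gamma,\Delta.
\end{equation}
Indeed, only \textsc{Sort} and \textsc{Prod} can assign the type $\Kind$. The type assigned by \textsc{Const}, \textsc{Var} or \textsc{Conv} is typable, the one assigned by \textsc{Abs} is a product, and the one assigned by \textsc{App} is $B[x\leftarrow u]$ with $B$ and $u$ typable.

\subsection{Typing up to Conversion}

\begin{definition}[Typing up to conversion]
We write $\Gamma\Vdash t:A$ when $\Gamma\vdash t:A'$ for some $A'\neq\Kind$ such that $A'\equiv A$.
\end{definition}

Here $\Gamma$ is well-formed and $t$ is typable, but $A$ need not be typable. The relation $\Vdash$ admits weakening, and $A$ can be replaced by \emph{any} convertible term.

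\begin{lemma}
\label{lem_upto}
In every theory:
\begin{enumerate}
\item If $\Gamma\Vdash t:A$ and $\Gamma\vdash A:s$, then $\Gamma\vdash t:A$. In particular, $\Gamma\Vdash B:\Type$ is equivalent to $\Gamma\vdash B:\Type$.
\item If $\Gamma,x:A\Vdash t:B$, then $\Gamma\Vdash\lambda(x:A).~t:\Pi(x:A).~B$.
\item If $\Gamma\Vdash t:\Pi(x:A).~B$ and $\Gamma\Vdash u:A$, then $\Gamma\Vdash t~u:B[x\leftarrow u]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is \textsc{Conv}. For the second, let $\Gamma,x:A\vdash t:B'$ with $\Kind\neq B'\equiv B$. The context is well-formed and $B'$ has a sort by validity, so \textsc{Abs} applies.

For the third, let $\Gamma\vdash t:C$ with $\Kind\neq C\equiv\Pi(x:A).~B$. The last two terms have a common reduct. Since no rule rewrites a product at its root, this reduct is some $\Pi(x:A').~B'$ with $A'\equiv A$ and $B'\equiv B$. It has a sort by validity and subject reduction, and so does $A'$ by inversion. The first item gives $\Gamma\vdash t:\Pi(x:A').~B'$ and $\Gamma\vdash u:A'$. Hence $t~u$ has type $B'[x\leftarrow u]$, which is convertible to $B[x\leftarrow u]$ and is not $\Kind$ by~\eqref{eq_kinds}.
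\end{proof}

\subsection{The Prelude Encoding}

The prelude has two universes $U_i$, one of sorts and one of propositions. Each has a decoding constant $E_i$, and each pair of universes has a binder $q_{ij}$. In the notation of~\cite{Tra24},
\begin{gather*}
U_0=\Set,\qquad E_0=\El,\qquad U_1=\El~o,\qquad E_1=\Prf,\\
q_{00}={\rightsquigarrow_d},\qquad q_{01}=\forall,\qquad q_{10}=\pi,\qquad q_{11}={\Rightarrow_d}.
\end{gather*}
With $i$ and $j$ ranging over $\{0,1\}$, the signature $\Sigma_{pre}$ is
\begin{gather*}
\Set:\Type,\qquad o:\Set,\qquad E_i:U_i\ra\Type,\\
q_{ij}:\Pi(a:U_i)(b:E_i~a\ra U_j).~U_j,\qquad
E_j~(q_{ij}~a~b)\lra\Pi(x:E_i~a).~E_j~(b~x).
\end{gather*}

\begin{definition}[Theories with prelude encoding]
A theory $\tth$ has the prelude encoding if its signature is $\Sigma_{pre}\cup\Sigma_\tth$, where the type $A$ of each constant of $\Sigma_\tth$ satisfies $\vdash A:\Type$.
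\end{definition}

\section{Interpretation without Metavariables}
\label{sec_interp}

In this section, $\sth$ and $\tth$ are theories with prelude encoding. We translate the terms of $\sth$ into terms of $\tth$, we check the parameters of the prelude, and we prove that typing is preserved. Judgments and conversions between translated terms are always meant in $\tth$.

\subsection{Interpretation of Untyped Terms}

\paragraph{Intuition.} We want $t:A$ to imply $t^*:A^*$ and $t^+:A^+~t^*$. For a type $t$, the witness $t^+$ is a predicate, of type $t^*\ra\Type$. This suggests taking $\Type^+$ to be $\lambda(X:\Type).~X\ra\Type$. That term is not typable, but it is a term, and $\Type^+~t^*$ reduces to the expected kind. The relation $\Vdash$ asks for nothing more.

\paragraph{Formal definition.} To each variable $x$ we associate two variables $x^*$ and $x^+$. The variables $f$ and $X$ below are ordinary variables, distinct from all of these. To each constant $c$ of $\sth$ are associated two closed terms $c^*$ and $c^+$ of $\tth$, called its parameters.

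\begin{definition}[Interpretation of terms]
\label{def_terms}
Let $\tsp{(x:A)}$ stand for the two declarations $x^*:A^*,\ x^+:A^+~x^*$. For $@\in\{*,+\}$, and with the bound variable $x$ chosen not free in $A$, we set
\begin{align*}
(t~u)^@ &\coloneqq t^@~u^*~u^+ &
\Kind^@ &\coloneqq \Kind\\
(\lambda(x:A).~t)^@ &\coloneqq \lambda\tsp{(x:A)}.~t^@ &
\Type^* &\coloneqq \Type\\
(\Pi(x:A).~B)^* &\coloneqq \Pi\tsp{(x:A)}.~B^* &
\Type^+ &\coloneqq \lambda(X:\Type).~X\ra\Type
\end{align*}
and
\[
(\Pi(x:A).~B)^+ \coloneqq \lambda(f:(\Pi(x:A).~B)^*).~\Pi\tsp{(x:A)}.~B^+~(f~x^*~x^+).
\]
The translation $\tsp{\Gamma}$ of a list $\Gamma$ of declarations is taken declaration by declaration.
\end{definition}

Let $\delta$ be the list of variables declared in $\tsp{\Delta}$, chosen not free in $u$. With one $\beta$-step for each declaration of $\Delta$, we get
\begin{equation}
\label{eq_pi}
(\Pi\Delta.~C)^+~u\;\equiv\;\Pi\tsp{\Delta}.~C^+~(u~\delta).
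\end{equation}

\paragraph{Comparison with the original definition.} In~\cite{Tra24}, there is no term $\Type^+$, and the last clause is restricted to $B:\Type$. The other clauses are identical. Thus, whenever $t^*$ or $t^+$ is defined there as a term, it is the same term here. For a kind $K=\Pi\Delta.~\Type$, the two metavariable clauses of~\cite{Tra24} unfold to
\[
K^+\{u\}\coloneqq\Pi\tsp{\Delta}.~(u~\delta\ra\Type).
\]
We need this notation only for the statement of Theorem~\ref{thm_interp}. By~\eqref{eq_pi} with $C=\Type$,
\begin{equation}
\label{eq_braces}
K^+~u\equiv K^+\{u\}.
\end{equation}

\subsection{Parameters for the Prelude}

The parameters are exactly those of~\cite{Tra24}, written with indices. We use the abbreviations
\begin{align*}
W_0(u)&\coloneqq\El~u\ra\El~o & G_0(u,v,x)&\coloneqq v~x\\
W_1(u)&\coloneqq\Prf~(o^+~u) & G_1(u,v,x)&\coloneqq u.
\end{align*}
Informally, $W_i(u)$ is the type of the witnesses $v$ attached to a code $u:U_i$, and $G_i(u,v,x)$ is the proposition that an element $x:E_i~u$ has to satisfy. The parameters for $\Set$, $o$, $\El$ and $\Prf$ are
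\begin{align*}
\Set^*&\coloneqq\Set & \Set^+&\coloneqq\lambda(u:\Set).~W_0(u)\\
o^*&\coloneqq o & o^+&\coloneqq\lambda(z:\El~o).~q_{11}~z~(\lambda(x:\Prf~z).~z)\\
E_i^*&\coloneqq\lambda\Xi_i.~E_i~u & E_i^+&\coloneqq\lambda\Xi_i.~\lambda(x:E_i~u).~\Prf~G_i(u,v,x)
\end{align*}
where $\Xi_i$ is the list $u:U_i,\ v:W_i(u)$. By $\beta$-reduction,
\begin{equation}
\label{eq_base}
\begin{aligned}
U_i^*&\equiv U_i &\qquad U_i^+~u&\equiv W_i(u)\\
(E_i~t)^*&\equiv E_i~t^* & (E_i~t)^+&\equiv\lambda(f:E_i~t^*).~\Prf~G_i(t^*,t^+,f).
\end{aligned}
\end{equation}

For the binders, fix $i$ and $j$, and put $e\coloneqq q_{ij}~a~b$ and $g\coloneqq G_i(a^*,a^+,x^*)$. By~\eqref{eq_pi} and~\eqref{eq_base}, the declaration $x:E_i~a$ and the list $a:U_i,\ b:E_i~a\ra U_j$ translate, up to conversion, to
\begin{align*}
D&\coloneqq x^*:E_i~a^*,\ \ x^+:\Prf~g,\\
\Theta&\coloneqq a^*:U_i,\ \ a^+:W_i(a^*),\ \ b^*:\Pi D.~U_j,\ \ b^+:\Pi D.~W_j(b^*~x^*~x^+).
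\end{align*}
A product over $D$ is encoded by two binders. For $k\in\{0,1\}$ and a term $F$, in which $x^*$ may be free but $x^+$ is not, let
\[
Q_k[F]\coloneqq q_{ik}~a^*~(\lambda(x^*:E_i~a^*).~q_{1k}~g~F).
\]
The rewrite rules of $q_{ik}$ and $q_{1k}$ give
\begin{equation}
\label{eq_code}
E_k~Q_k[F]\equiv\Pi D.~E_k~(F~x^+).
\end{equation}
The remaining parameters are
\[
q_{ij}^*\coloneqq\lambda\Theta.~Q_j[b^*~x^*],\qquad
q_{ij}^+\coloneqq\lambda\Theta.~\lambda(f:E_j~e^*).~N_j,
\]
where $N_0\coloneqq Q_1[\lambda(x^+:\Prf~g).~b^+~x^*~x^+~(f~x^*~x^+)]$ and $N_1\coloneqq f$. Since $e^*=q_{ij}^*~a^*~a^+~b^*~b^+$, an instance of~\eqref{eq_code} is
\begin{equation}
\label{eq_decode}
E_j~e^*\equiv\Pi D.~E_j~(b^*~x^*~x^+).
\end{equation}

\begin{proposition}
\label{prop_const}
Each constant $c:A$ of $\Sigma_{pre}$ satisfies $\Vdash c^*:A^*$ and $\Vdash c^+:A^+~c^*$.
\end{proposition}

\begin{proof}
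All typings in this proof are up to conversion, and use Lemma~\ref{lem_upto}. By~\eqref{eq_pi} and~\eqref{eq_base}, the required types are convertible to the following ones.
\[
\begin{array}{l|l|l}
c & A^* & A^+~c^*\\ \hline
\Set & \Type & \Set\ra\Type\\
o & \Set & \El~o\ra\El~o\\
E_i & \Pi\Xi_i.~\Type & \Pi\Xi_i.~(E_i~u\ra\Type)\\
q_{ij} & \Pi\Theta.~U_j & \Pi\Theta.~W_j(e^*)
\end{array}
\]
The first two rows are read off the definitions. For $u:U_i$, $v:W_i(u)$ and $x:E_i~u$, we then have $W_i(u):\Type$ and $G_i(u,v,x):\El~o$. This gives the third row, and shows that $\Theta$ is well-formed.

For the last row we work under $\Theta$. By the types of $q_{ik}$ and $q_{1k}$, we have $Q_k[F]:U_k$ whenever $F:\Prf~g\ra U_k$ under $x^*:E_i~a^*$. Taking $F=b^*~x^*$ gives the type of $q_{ij}^*$, and thus $e^*:U_j$. It remains to show that $\lambda(f:E_j~e^*).~N_j$ has type $W_j(e^*)$. For $j=1$, this term is the identity and $W_1(e^*)\equiv\Prf~e^*\ra\Prf~e^*$. For $j=0$, we have $f~x^*~x^+:\El~(b^*~x^*~x^+)$ by~\eqref{eq_decode}. Hence $b^+~x^*~x^+~(f~x^*~x^+):\El~o$, and $N_0:\El~o$ as required.
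\end{proof}

\begin{proposition}
\label{prop_rules}
Each rule $\ell\lra r$ of $\Sigma_{pre}$ satisfies $\ell^*\equiv r^*$ and $\ell^+\equiv r^+$.
\end{proposition}

\begin{proof}
We have $\ell=E_j~e$ and $r=\Pi(x:E_i~a).~E_j~(b~x)$. By~\eqref{eq_base}, $\ell^*$ and $r^*$ are convertible to the two sides of~\eqref{eq_decode}, and
\begin{align*}
\ell^+&\equiv\lambda(f:\ell^*).~\Prf~G_j(e^*,e^+,f),\\
r^+&\equiv\lambda(f:r^*).~\Pi D.~\Prf~G_j(b^*~x^*~x^+,\ b^+~x^*~x^+,\ f~x^*~x^+).
\end{align*}
For $j=1$, the two bodies are again the two sides of~\eqref{eq_decode}. For $j=0$, the first body is $\Prf~(e^+~f)\equiv\Prf~N_0$, which is convertible to the second by~\eqref{eq_code}.
\end{proof}

\subsection{The Interpretation Theorem}

The parameters of the other constants are supplied by the user, under the conditions of~\cite[Definition~4]{Tra24}.

\begin{definition}[Interpretation of theories]
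\label{def_interp}
The theory $\sth$ has an interpretation in $\tth$ if the constants of $\Sigma_\sth$ are given parameters such that, in $\tth$:
\begin{enumerate}
\item each constant $c:A$ of $\Sigma_\sth$ satisfies $\vdash c^*:A^*$ and $\vdash c^+:A^+~c^*$,
\item each rule $\ell\lra r$ of $\Sigma_\sth$ satisfies $\ell^*\equiv r^*$ and $\ell^+\equiv r^+$.
\end{enumerate}
\end{definition}

For a substitution $\theta$, let $\tsp{\theta}$ send $x^*$ to $(x\theta)^*$ and $x^+$ to $(x\theta)^+$. The next proposition concerns arbitrary terms, so it also covers conversions that pass through untypable terms.

\begin{proposition}[Substitution and conversion]
\label{prop_conv}
Suppose that $\sth$ has an interpretation in $\tth$, and let $@\in\{*,+\}$. Then $(t\theta)^@=t^@\tsp{\theta}$. Moreover, $t\equiv u$ in $\sth$ implies $t^@\equiv u^@$ in $\tth$.
\end{proposition}

\begin{proof}
Constants and sorts have closed translations, and every other clause of Definition~\ref{def_terms} inserts the translations of the immediate subterms into a fixed pattern. The first claim follows by induction on $t$, the variable case being the definition of $\tsp{\theta}$.

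For the same reason, the relation ``$t^*\equiv u^*$ and $t^+\equiv u^+$'' is a congruence. It contains $\beta$-reduction, because
\[
((\lambda(x:A).~t)~u)^@\equiv t^@[x^*\leftarrow u^*,x^+\leftarrow u^+]=(t[x\leftarrow u])^@.
\]
It contains every instance of a rule, because $(\ell\theta)^@=\ell^@\tsp{\theta}\equiv r^@\tsp{\theta}=(r\theta)^@$ by Proposition~\ref{prop_rules} and Definition~\ref{def_interp}. It therefore contains the conversion of $\sth$.
\end{proof}

We come to the induction on derivations. Objects, types and type families all satisfy the same invariant.

\begin{proposition}[Interpretation up to conversion]
\label{prop_main}
Suppose that $\sth$ has an interpretation in $\tth$. If $\vdash\Gamma$ in $\sth$, then $\vdash\tsp{\Gamma}$. If $\Gamma\vdash t:A$ in $\sth$ and $A\neq\Kind$, then
\[
\tsp{\Gamma}\Vdash t^*:A^*\qquad\text{and}\qquad\tsp{\Gamma}\Vdash t^+:A^+~t^*.
\]
\end{proposition}

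\begin{proof}
We use induction on the derivation, with the notation of Figure~\ref{fig_rules}, and we apply Lemma~\ref{lem_upto} freely. The type of each typing premise used below is typable or convertible to a typable term. It is therefore not $\Kind$, and the induction hypothesis applies. For $A=\Type$, the invariant says that $t^*:\Type$ and $t^+:t^*\ra\Type$. The rules \textsc{Empty} and \textsc{Sort} require nothing. We abbreviate $\Pi(x:A).~B$ by $P$ and $\tsp{(x:A)}$ by $\Phi$.
\begin{itemize}
\item \underline{\textsc{Decl}:} We have $A^*:\Type$ and $A^+:A^*\ra\Type$ in $\tsp{\Gamma}$. So we can declare $x^*:A^*$, obtain $A^+~x^*:\Type$, and declare $x^+:A^+~x^*$.

\item \underline{\textsc{Var}:} The context $\tsp{\Gamma}$ is well-formed and contains the two required declarations.

\item \underline{\textsc{Const}:} We weaken Proposition~\ref{prop_const} or Definition~\ref{def_interp} to the well-formed context $\tsp{\Gamma}$. Here $A^*\neq\Kind$, since neither $A$ nor any parameter is $\Kind$.

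\item \underline{\textsc{Prod}:} By assumption $s=\Type$. We have $B^*:\Type$ and $B^+:B^*\ra\Type$ in $\tsp{\Gamma},\Phi$. Two uses of \textsc{Prod} give $\tsp{\Gamma}\vdash P^*:\Type$. By weakening, the context $\tsp{\Gamma},f:P^*,\Phi$ is well-formed, and in it $B^+~(f~x^*~x^+):\Type$. Taking the product over $\Phi$ and abstracting over $f$ gives $\tsp{\Gamma}\Vdash P^+:P^*\ra\Type$.

\item \underline{\textsc{Abs}:} Let $w=\lambda(x:A).~t$. Abstracting the induction hypothesis for $t$ over $\Phi$ gives $w^*:P^*$ and $w^+:\Pi\Phi.~B^+~t^*$. The latter type is convertible to $P^+~w^*$, by~\eqref{eq_pi} and $w^*~x^*~x^+\equiv t^*$.

\item \underline{\textsc{App}:} By induction and~\eqref{eq_pi}, we have $t^*:\Pi\Phi.~B^*$ and $t^+:\Pi\Phi.~B^+~(t^*~x^*~x^+)$. We apply both terms to $u^*:A^*$ and $u^+:A^+~u^*$. By Proposition~\ref{prop_conv}, the resulting types are $(B[x\leftarrow u])^*$ and $(B[x\leftarrow u])^+~(t~u)^*$.

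\item \underline{\textsc{Conv}:} Proposition~\ref{prop_conv} gives $A^*\equiv B^*$ and $A^+~t^*\equiv B^+~t^*$, so the induction hypothesis for $t$ is already the claim.\qedhere
\end{itemize}
\end{proof}

To obtain \cite[Theorem~1]{Tra24}, it remains to replace $\Vdash$ by $\vdash$.

\begin{theorem}[Interpretation]
\label{thm_interp}
Suppose that $\sth$ and $\tth$ are theories with prelude encoding, and that $\sth$ has an interpretation in $\tth$. The following implications hold, where judgments on $\Gamma$ are in $\sth$ and judgments on $\tsp{\Gamma}$ are in $\tth$.
\begin{enumerate}
\item $\vdash\Gamma$ implies $\vdash\tsp{\Gamma}$.
\item $\Gamma\vdash t:A$ implies $\tsp{\Gamma}\vdash t^*:A^*$.
\item
\begin{enumerate}
\item $\Gamma\vdash t:A$ and $\Gamma\vdash A:\Type$ imply $\tsp{\Gamma}\vdash t^+:A^+~t^*$.
\item $\Gamma\vdash t:A$ and $\Gamma\vdash A:\Kind$ imply $\tsp{\Gamma}\vdash t^+:A^+\{t^*\}$.
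\item $\Gamma\vdash A:\Kind$ and $\tsp{\Gamma}\vdash u:A^*$ imply $\tsp{\Gamma}\vdash A^+\{u\}:\Kind$, for any term $u$ of $\tth$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Item~1 is part of Proposition~\ref{prop_main}.

Let $\Gamma\vdash K:\Kind$. By~\eqref{eq_kinds} and item~1, we have $K=\Pi\Delta.~\Type$ with $\vdash\tsp{\Gamma},\tsp{\Delta}$. If $\tsp{\Gamma}\vdash u:K^*$, then $u~\delta$ has type $\Type$ in this context, which can thus be extended by a variable of type $u~\delta$. Applying~\eqref{eq_kinds} to these two contexts gives $\tsp{\Gamma}\vdash K^*:\Kind$ and $\tsp{\Gamma}\vdash K^+\{u\}:\Kind$. This proves item~2 for $A=\Kind$, and item~3(c).

Now let $\Gamma\vdash t:A$ with $A\neq\Kind$, so that $A$ has a sort. By Proposition~\ref{prop_main}, conversion~\eqref{eq_braces} and the first item of Lemma~\ref{lem_upto}, it suffices to show that the types in items~2, 3(a) and~3(b) have a sort. If $\Gamma\vdash A:\Type$, Proposition~\ref{prop_main} gives $A^*:\Type$ and $A^+:A^*\ra\Type$, hence $A^+~t^*:\Type$. If $\Gamma\vdash A:\Kind$, we have just shown that $A^*:\Kind$. This gives item~2, and then $A^+\{t^*\}:\Kind$ by item~3(c).
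\end{proof}

\begin{example}
The family $t=\lambda(p:\El~o).~\Prf~p$ has kind $K=\El~o\ra\Type$. Proposition~\ref{prop_main} assigns to $t^+$ the type $K^+~t^*$, which is ill-formed because $K^+$ binds a variable of kind $K^*$. Theorem~\ref{thm_interp} replaces it by its well-formed reduct $K^+\{t^*\}$, which is convertible to
\[
\Pi(p^*:\El~o)(p^+:\Prf~(o^+~p^*)).~\Prf~p^*\ra\Type.
\]
The forbidden abstraction does not occur in $t^*$ or in $t^+$.
\end{example}

A theory is consistent when $\Pi(P:\El~o).~\Prf~P$ has no inhabitant in the empty context. Relative consistency follows by the argument of~\cite[Theorem~2]{Tra24}.

\begin{theorem}[Relative consistency]
Under the hypotheses of Theorem~\ref{thm_interp}, the consistency of $\tth$ implies that of $\sth$.
\end{theorem}

\begin{proof}
Let $\vdash t:\Pi(P:\El~o).~\Prf~P$ in $\sth$. By Proposition~\ref{prop_main} and~\eqref{eq_base},
\[
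\Vdash t^*:\Pi(P:\El~o).~(\Prf~P\ra\Prf~P)\ra\Prf~P.
\]
By Lemma~\ref{lem_upto}, the term $\lambda(P:\El~o).~t^*~P~(\lambda(x:\Prf~P).~x)$ has type $\Pi(P:\El~o).~\Prf~P$ in $\tth$.
\end{proof}

\section{Conclusion}

We have proved the interpretation theorem for theories with prelude encoding by translating untyped terms and typing the results up to conversion. The distinction between types and kinds appears only at the end, when the types in the statement are shown to be well-formed. The argument relies on confluence and on preservation of typing, which are part of the definition of a theory, and it does not use termination.

\paragraph{Other encodings.} The proof of Theorem~\ref{thm_interp} uses the prelude only through Propositions~\ref{prop_const} and~\ref{prop_rules}. It therefore applies to any two theories, provided that all the constants and rules of the source satisfy the conclusions of these two propositions. In particular, the source may then declare its own types and type families.

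\end{document}
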